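# How Fragile Is MuRE? Tight Tolerance Bounds for Regular Rule Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

MuRE regions on a bounded domain have been put forward as matching richer region-based knowledge graph embeddings on regular sets of closed path rules. We ask how accurately their parameters must be set for this to hold. Consider regular rule bases with $m$ pairwise inequivalent relations, whose entailed rules have at most $k<m$ body atoms, and let entities range over a unit box. We prove that the largest parameter error under which MuRE can capture every such base exactly is $\Theta(1/(mk^3))$. For parallelograms, as used by ExpressivE, it is $\Theta(1/(mk))$, and no coordinate-wise model with closed convex regions does better. The impossibility results hold in every dimension. Hence MuRE does not need exponentially small constants, but in the worst case it is more fragile than parallelograms by a factor of order $k^2$.

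## 1 Introduction

Region-based knowledge graph (KG) embeddings represent each relation as a set of pairs of vectors. The geometry of these sets determines which rules an embedding enforces. We can therefore ask whether a model can capture a rule base *exactly*, enforcing its consequences and no other closed path rules.

Charpenay and Schockaert (2025) studied this question for a region-based form of MuRE (Balazevic et al., 2019), which uses one planar band per relation and coordinate. Their central theoretical claim is that, on a box, such bands capture every *regular* rule base exactly. This puts MuRE level with what is known for models with more complex regions. They leave two concerns open. Their construction relies on very small constants, so it may be hard to learn. Moreover, richer regions might have advantages that their analysis does not detect.

We address both concerns by determining how much parameter error is compatible with exact capture. We work on the unit box, with regular bases that have $m$ pairwise inequivalent relations and entailed bodies of length at most $k<m$. The optimal worst-case error is as follows.

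| Region in each coordinate | Tolerable error | For $k=m-1$ |
|---|---|---|
| One band (MuRE) | $\Theta(1/(mk^3))$ | $\Theta(m^{-4})$ |
| Two bands (parallelograms) | $\Theta(1/(mk))$ | $\Theta(m^{-2})$ |
| Any larger number of bands | $\Theta(1/(mk))$ | $\Theta(m^{-2})$ |

Our first contribution is a pair of constructions which attain these rates when all parameters are perturbed at once. Our second and main contribution is an explicit rule base, with at most $2m$ short rules, on which the rates cannot be improved in any dimension. The exponent for MuRE has a geometric cause. A coordinate that recognizes the order of $k$ relations gives rise to a convex chain with about $k$ vertices, and such a chain must contain very flat triangles.

## 2 Related Work

The region-based view of rules goes back to Gutiérrez-Basulto and Schockaert (2018). Models that follow it include BoxE (Abboud et al., 2020) and ExpressivE (Pavlovic and Sallinger, 2023). Regular rule bases were introduced by Charpenay and Schockaert (2024) in their analysis of octagon embeddings. Pavlovic et al. (2024) reach other classes of rule bases through cross-coordinate comparisons. Kim and Kim (2026) study how approximately satisfied pattern constraints extend to unseen entities, in a model based on dense linear maps. To our knowledge, none of these works bounds the parameter error that exact capture of a rule base permits.

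The closest work is that of Charpenay and Schockaert (2025). We borrow their definitions, the use of a separate coordinate for each unwanted rule body, and the idea of detecting order with a shared scale factor and different offsets. We do not rely on their proof, for the reason given in Proposition 4.

Two ideas come from other areas. Optimal compositions of increasing affine maps can be found by exchange arguments (Kawase et al., 2018; Kubo et al., 2024), and our MuRE construction uses a simple instance of this. Our bound for MuRE uses the classical fact that a convex $n$-gon of bounded area has three consecutive vertices spanning area $O(n^{-3})$ (Rényi and Sulanke, 1963; see also Jarník, 1926). We prove the versions that we need.

## 3 Region-Based Embeddings

**Preliminaries** Let $\mathcal R$ be a finite set of relations. For a non-empty word $w=r_1\cdots r_l$ over $\mathcal R$, we write $w\subseteq s$ for the closed path rule
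$$r_1(X_0,X_1)\wedge\dots\wedge r_l(X_{l-1},X_l)\to s(X_0,X_l).$$
All rules in this paper have this form. A rule base $\mathcal K$ entails $w\subseteq s$ iff $w$ can be derived from $s$ by replacing heads of rules with their bodies, zero or more times. We assume that $\mathcal K$ does not list trivial rules $s\subseteq s$.

**Coordinate-wise Models** Entities are points of $[0,1]^d$. An embedding $\tau$ assigns a region $\tau_i(r)\subseteq\mathbb R^2$ to each relation $r$ and coordinate $i$. The pair $(\mathbf e,\mathbf f)$ is in relation $r$ if $(e_i,f_i)\in\tau_i(r)$ for all $i$. A rule is *captured* if it is true under this interpretation, with variables ranging over $[0,1]^d$. A base is captured *exactly* if the captured rules are precisely the entailed ones.

A *band* is a region
$$\{(x,y)\mid u^-\le \lambda y-x\le u^+\}$$
with real parameters $u^-,u^+,\lambda$. In a *$\nu$-band embedding*, each region is given as an intersection of $\nu$ bands. MuRE is the case $\nu=1$, and parallelograms arise for $\nu=2$.

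**Regular Rule Bases** A base is *regular* if no relation occurs twice in any non-trivial rule that it entails. Two relations are *equivalent* if each is entailed to be included in the other. Equivalent relations need identical interpretations, so they should be merged and share their parameters.

**Definition 1.** *An $(m,k)$-base is a regular rule base over $m$ pairwise inequivalent relations, in which every entailed rule has at most $k$ body atoms.*

We assume $1\le k<m$ throughout. For $k=m-1$, the length condition follows from regularity.

## 4 Tolerance Results

We use a strong notion of robustness for the constructions and a weak one for the impossibility results. All proofs are in Appendix A.

**Definition 2** (Tolerance). *A $\nu$-band embedding is $\delta$-tolerant for $\mathcal K$ if it captures $\mathcal K$ exactly whenever each of its parameters is changed by at most $\delta$.*

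**Definition 3** (Slack). *An embedding has slack $\delta$ for $\mathcal K$ if it captures $\mathcal K$ exactly, and still captures the rules in $\mathcal K$ after any single region $X$ is replaced by $\{(x+\eta,y)\mid (x,y)\in X,\ |\eta|\le\delta\}$.*

For a regular base, tolerance $\delta$ implies slack $\delta$. Enlarging the head of a rule is harmless, and the enlargement of a body region is covered by widening each of its bands by $\delta$.

We first show that inverse-polynomial accuracy is enough for MuRE.

**Proposition 1.** *Every $(m,k)$-base has a $\delta$-tolerant MuRE embedding with $\delta=1/(500\,mk^3)$.*

The parameters of this embedding lie in $[-2,2]$, so each can be rounded to $O(\log m)$ bits. A second band gives a better rate.

**Proposition 2.** *Every $(m,k)$-base has a $\delta$-tolerant two-band embedding with $\delta=1/(20\,mk)$.*

Our main result is that both rates are optimal, and that a single rule base witnesses this.

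**Proposition 3.** *There is an absolute constant $C$ with the following property. For all $1\le k<m$, there is an $(m,k)$-base $\mathcal K$, consisting of at most $2m$ rules with at most three body atoms each, such that for every dimension $d$:*

*(a) if a coordinate-wise embedding on $[0,1]^d$ with closed convex regions has slack $\delta$ for $\mathcal K$, then $\delta\le C/(mk)$;*

*(b) if a MuRE embedding on $[0,1]^d$ has slack $\delta$ for $\mathcal K$, then $\delta\le C/(mk^3)$.*

Part (b) places no restriction on the widths of the bands, or on the signs and sizes of the scale factors.

Let $\delta_\nu(m,k)$ be the supremum of the $\delta$ for which every $(m,k)$-base has a $\delta$-tolerant $\nu$-band embedding. Since bands may be repeated, Propositions 1–3 give the following.

**Corollary 1.** *For $1\le k<m$, we have $\delta_1(m,k)=\Theta(1/(mk^3))$, and $\delta_\nu(m,k)=\Theta(1/(mk))$ for every $\nu\ge2$. The implied constants are absolute.*

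Thus, at a small error level $\delta$, MuRE handles all regular bases with up to $\Theta(\delta^{-1/4})$ inequivalent relations. Parallelograms handle $\Theta(\delta^{-1/2})$.

Finally, Proposition 1 cannot be obtained by tuning the constants of the earlier construction. That construction is built around the regions
$$\{(x,y)\in[0,1]^2\mid \lambda y-x\le u\},\qquad \lambda>0,\quad \lambda-1\le u\le0. \tag{1}$$

**Proposition 4.** *No embedding whose regions all have the form (1) exactly captures the regular base $\{r_1\subseteq t,\ r_1r_3\subseteq t,\ t\,r_2\subseteq s\}$. Every coordinate of this form that satisfies the three rules also satisfies $r_1r_2r_3\subseteq s$.*

This points to a gap in Lemma 8 of Charpenay and Schockaert (2025), which uses such a coordinate to refute unwanted rules. Their existence statement is nonetheless correct, as it follows from Proposition 1 by rescaling the box.

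## 5 Conclusions

We have determined, up to constant factors, the worst-case accuracy that band-based embeddings on the unit box need to capture regular rule bases exactly. One band per coordinate suffices at polynomial accuracy. A second band gains a factor of order $k^2$, and further bands gain at most a constant. MuRE and parallelograms therefore both cover the regular class when parameters are exact, but they separate once errors are taken into account.

## Limitations

Our bounds concern adversarial errors and worst-case rule bases. Random errors, or typical bases, may be more forgiving. The constants have not been optimized, so the separation is asymptotic and does not explain benchmark results for short rules. Our constructions use $O(m^k)$ coordinates, and we do not show that training finds them. The impossibility results do not cover cross-coordinate models or domains other than a box. We also do not decide whether some non-regular base is captured exactly by parallelograms but by no MuRE embedding.

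## A Proofs of the Tolerance Results

### A.1 Preliminaries

A *path* for $r_1\cdots r_l$ in coordinate $i$ is a sequence $x_0,\dots,x_l\in[0,1]$ with $(x_{j-1},x_j)\in\tau_i(r_j)$ for all $j$. The rule $r_1\cdots r_l\subseteq s$ *holds* in that coordinate if every such path has $(x_0,x_l)\in\tau_i(s)$.

**Lemma 1.** *If every word has a path in every coordinate, then a rule is captured iff it holds in every coordinate. The hypothesis is satisfied by any embedding that captures a regular base exactly.*

*Proof.* A rule that holds in all coordinates is clearly captured. Conversely, a violating path in one coordinate can be combined with arbitrary paths in the others. For the last claim, a regular base never entails $ww\subseteq s$. This rule is therefore not captured, so its body is satisfiable and $w$ has a path in every coordinate. □

Let $D(t)$ be the set of relations that occur in some body entailed for $t$. In particular, $t\in D(t)$.

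**Lemma 2.** *If $t_1\cdots t_p\subseteq t$ belongs to an $(m,k)$-base, then $D(t_1),\dots,D(t_p)$ are pairwise disjoint subsets of $D(t)\setminus\{t\}$.*

*Proof.* Clearly $D(t_i)\subseteq D(t)$. A common element of two of the sets would give an entailed body with a repetition. If $t\in D(t_i)$, expanding $t_i$ gives a body for $t$ that contains $t$. By regularity this body is $t$ itself. Then $p=1$ and $t_1$ is equivalent to $t$, which is excluded. □

### A.2 From Functions to Tolerant Embeddings

Fix an $(m,k)$-base $\mathcal K$. We write composition of functions as juxtaposition. A *$\nu$-profile* is a family $(f_t)_{t\in\mathcal R}$ of functions on $\mathbb R$, each a maximum of $\nu$ affine functions with slopes in $[0,1]$, such that:

- **(P1)** $f_t(1)\le1$ for every $t$;
- **(P2)** $f_{t_1}\cdots f_{t_p}\ge f_t$ on $[0,1]$ for every rule $t_1\cdots t_p\subseteq t$ in $\mathcal K$.

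The profile *separates* $r_1\cdots r_l\subseteq s$ *by* $\gamma$ if there are $x_0,\dots,x_l\in[0,1]$ with $x_{j-1}\ge f_{r_j}(x_j)$ for all $j$, and $f_s(x_l)\ge x_0+\gamma$.

**Lemma 3.** *Let $0<4m\delta<\gamma\le1$. Suppose that each non-entailed rule is separated by $\gamma$ by some member of a finite set of $\nu$-profiles. Then $\mathcal K$ has a $\delta$-tolerant $\nu$-band embedding.*

*Proof.* We use one coordinate per profile. For each affine piece $\lambda y-c$ of $f_t$, give $t$ the band with scale factor $\lambda$ and offsets
$$u^-=-2,\qquad u^+=c+(4|D(t)|-2)\delta .$$
On the unit square, a perturbation changes $\lambda y-x-u^+$ by at most $2\delta$, and the lower constraint remains inactive. Within the square, the perturbed region $X_t$ therefore satisfies
$$\{x\ge f_t(y)-4(|D(t)|-1)\delta\}\ \subseteq\ X_t\ \subseteq\ \{x\ge f_t(y)-4|D(t)|\delta\}. \tag{2}$$
By (P1), every $X_t$ contains $(1,1)$, so Lemma 1 applies.

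Take a rule $t_1\cdots t_p\subseteq t$ in $\mathcal K$ and a path $x_0,\dots,x_p$ for its body. The functions are non-decreasing and 1-Lipschitz. Using (2), (P2) and Lemma 2, we obtain
$$x_0\ge f_{t_1}\cdots f_{t_p}(x_p)-4\delta\sum_i|D(t_i)|\ge f_t(x_p)-4(|D(t)|-1)\delta .$$
Hence $(x_0,x_p)\in X_t$. All rules of $\mathcal K$, and thus all their consequences, are captured.

For a non-entailed rule with head $s$, the separating sequence is a path by the first inclusion in (2). Its pair of endpoints lies outside $X_s$ by the second, since $\gamma>4m\delta$. □

**Lemma 4.** *There are $m+1$ profiles with affine functions which together separate, by $1/(k+1)$, every rule whose body has a repetition or has length greater than $k$.*

*Proof.* Let $Y$ be a singleton subset of $\mathcal R$, or $\mathcal R$ itself. Let $c(t)$ be the largest number of occurrences of elements of $Y$ in a body entailed for $t$, and let $M=\max_t c(t)$. Then $M\le k$, and $M=1$ for singletons. Put $f_t(y)=y-c(t)/(M+1)$. This is a profile, because $c(t)\ge\sum_i c(t_i)$ for each rule of $\mathcal K$.

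Suppose $r_1\cdots r_l$ has more than $M$ occurrences from $Y$. Set $x_l=1$ and $x_{j-1}=\max(0,f_{r_j}(x_j))$. As $c(r)\ge1$ for $r\in Y$, we get $x_0=0$, whereas $f_s(1)\ge1/(M+1)$ for every $s$. □

Only finitely many bodies remain. In the next two subsections we fix one of them, $w=r_1\cdots r_l$, with distinct relations and $l\le k$. We build a profile that separates every non-entailed rule $w\subseteq s$.

Put $I(t)=\{j\mid r_j\in D(t)\}$. Call $t$ *aligned* if $I(t)\neq\emptyset$ and the word that lists the $r_j$ with $j\in I(t)$ in increasing order is entailed for $t$. We will use three facts:

- For a rule $t_1\cdots t_p\subseteq t$ in $\mathcal K$, the $I(t_i)$ are disjoint subsets of $I(t)$.
- We have $j\in I(r_j)$, and $r_j$ is aligned if $I(r_j)=\{j\}$.
- If $w\subseteq s$ is not entailed and $I(s)=\{1,\dots,l\}$, then $s$ is not aligned.

### A.3 Proof of Proposition 1

Let $\rho=1/(6k)$ and $\kappa=1/(50k^3)$. For $1\le j\le l$, define
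$$g_j(y)=y-\rho\,(y+2-j/k),\qquad \phi(y)=y+\kappa(1-y).$$
For a sequence $v=(j_1,\dots,j_p)$ of distinct indices, put $g_v=g_{j_1}\cdots g_{j_p}$. For a set $I$, let $g_I$ be the composition in increasing order, with $g_\emptyset$ the identity.

On $[-\frac12,1]$, each $g_j$ lowers its argument by between $\rho/2$ and $3\rho=1/(2k)$. When $g_v$ is evaluated on $[0,1]$, all intermediate values thus lie in $[-\frac12,1]$. The slope of $g_v$ is at least $(1-\rho)^k\ge\frac56$. Direct calculation gives, on all of $\mathbb R$,
$$g_jg_i-g_ig_j=\rho^2(j-i)/k,\qquad \phi g_j-g_j\phi=\kappa(1-g_j(1))\ge0. \tag{3}$$

Let $v$ be a sequence of distinct elements of $I$ which is not the increasing enumeration of $I$. We can turn $v$ into that enumeration by prepending the missing indices and then swapping adjacent inversions. On $[0,1]$, prepending an index lowers the value by at least $\rho/2\ge\kappa$. By (3), a swap lowers it by at least $\frac56\rho^2/k\ge\kappa$. Consequently,
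$$g_v\ \ge\ g_I+\kappa\ \ge\ g_I\phi\ \ge\ g_I\qquad\text{on }[0,1]. \tag{4}$$

Define $f_t=g_{I(t)}$ if $t$ is aligned, and $f_t=g_{I(t)}\phi$ otherwise. Condition (P1) holds because $\phi(1)=1$.

For (P2), take a rule $t_1\cdots t_p\subseteq t$, and let $v$ be the concatenation of the increasing enumerations of $I(t_1),\dots,I(t_p)$. There are two cases.

- All $t_i$ are aligned. The composition is then $g_v$. If $v$ is the increasing enumeration of $I(t)$, then $t$ is aligned and $g_v=f_t$. Otherwise (4) gives $g_v\ge f_t$.
- Some $t_i$ is not aligned. By (3), moving all copies of $\phi$ to the right can only lower the composition. Since $y\le\phi(y)\le1$ on $[0,1]$, the result is at least $g_v\phi\ge g_{I(t)}\phi\ge f_t$.

For separation, put $x_l=\frac12$ and $x_{j-1}=g_j(x_j)$. These points lie in $[0,\frac12]$. We have $f_{r_j}\le g_j$ on $[0,1]$, with equality if $I(r_j)=\{j\}$, and by (4) otherwise.

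Suppose $w\subseteq s$ is not entailed. If $I(s)\ne\{1,\dots,l\}$, then (4) gives $f_s(\frac12)\ge g_{I(s)}(\frac12)\ge x_0+\kappa$. Otherwise $s$ is not aligned, and
$$f_s(\tfrac12)=g_{I(s)}(\tfrac12+\tfrac\kappa2)\ge x_0+\tfrac{5}{12}\kappa .$$
In both cases the rule is separated by $\gamma=1/(120k^3)$. For $\delta=1/(500mk^3)$ we have $4m\delta<\gamma$, so Lemmas 3 and 4 complete the proof. □

### A.4 Proof of Proposition 2

We work on $[0,k+1]$ and rescale at the end. Call $t$ *tight* if it is aligned and $I(t)$ consists of consecutive integers. Let $n(t)=|I(t)|$ and $\mu(t)=\min(I(t)\cup\{l+1\})$. Put $a(t)=\mu(t)-1$ if $t$ is tight, and $a(t)=\mu(t)$ otherwise. Define
$$F_t(y)=\max\Big(y-n(t),\ \frac{y-n(t)+a(t)}2\Big).$$
As $a(t)\le k+1$, we have $F_t(k+1)\le k+1$, which is (P1).

For (P2), take a rule $t_1\cdots t_p\subseteq t$. Let $N_i=\sum_{j<i}n(t_j)$ and $N=\sum_j n(t_j)\le n(t)$. Choosing the first branch everywhere shows that the composition is at least $y-N\ge y-n(t)$. Choosing the second branch only at position $i$ shows that it is at least $(y-N+a(t_i)-N_i)/2$. It thus suffices to find an $i$ with
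$$a(t_i)-N_i-N\ge a(t)-n(t). \tag{5}$$
Since $a(t_1)\ge\mu(t)-1$, the choice $i=1$ works if $t$ is tight or $N<n(t)$.

In the remaining case, suppose that (5) fails for every $i$. Then $a(t_i)\le\mu(t)+N_i-1$ for every $i$. Assume inductively that $I(t_1),\dots,I(t_{i-1})$ fill the $N_i$ consecutive integers starting at $\mu(t)$. By disjointness, $\mu(t_i)\ge\mu(t)+N_i$. This is also true if $I(t_i)$ is empty, as then $\mu(t_i)=l+1$. It follows that $t_i$ is tight and $\mu(t_i)=\mu(t)+N_i$, so $I(t_i)$ is the next block of consecutive integers.

All the $t_i$ are therefore tight, and their blocks fill $I(t)$ in increasing order. This makes $t$ tight, a contradiction.

For separation, take $x_j=j$. If $I(r_j)=\{j\}$, then $F_{r_j}(j)=j-1$. Otherwise $n(r_j)\ge2$ and $a(r_j)\le j$, so $F_{r_j}(j)\le j-1$. Suppose $w\subseteq s$ is not entailed. Then either $n(s)<l$, or $n(s)=l$ and $a(s)=1$. In both cases $F_s(l)\ge\frac12=x_0+\frac12$.

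After rescaling to $[0,1]$, we have separation by $1/(2k+2)\ge1/(4k)$. Lemmas 3 and 4 apply with $\delta=1/(20mk)$. □

### A.5 Proof of Proposition 3

#### A.5.1 The Rule Base

Let $n\ge9$ and $h\ge1$. The base $\mathcal K_{n,h}$ has the following $n(h+4)+2$ relations:
$$s,\qquad p_j,\,q_j\ \ (0\le j\le n),\qquad c_j\ \ (1\le j<n),\qquad r_{j,i}\ \ (1\le j\le n,\ 0\le i\le h).$$
We abbreviate $r_{j,h}$ as $r_j$. For $1\le j\le n$, the rules are
$$
\begin{aligned}
&r_{j,i-1}\subseteq r_{j,i} &&(1\le i\le h),\\
&p_{j-1}\subseteq p_j,\qquad p_{j-1}r_j\subseteq p_j,\\
&q_j\subseteq q_{j-1},\qquad r_jq_j\subseteq q_{j-1},\\
&p_{j-1}q_j\subseteq s,\\
&p_{j-1}\subseteq c_j,\qquad p_{j-1}r_{j+1}\subseteq c_j,\qquad c_jr_jq_{j+1}\subseteq s &&(j<n).
\end{aligned}
$$
Intuitively, $s$ accepts a run through $r_1,\dots,r_n$ in which some step is skipped or two adjacent steps are exchanged.

Call $j$ the *index* of $r_{j,i}$. Words derived from $p_j$ only use indices at most $j$, and words derived from $q_j$ only use indices above $j$. Words derived from $c_j$ only use indices below $j$ or equal to $j+1$. By induction, a derived word uses each index at most once. It also has at most one $p$- or $c$-relation and at most one $q$-relation. The dependencies between relations are acyclic, so $\mathcal K_{n,h}$ is an $(n(h+4)+2,\ n+2)$-base.

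The rule
$$p_0\,r_{1,0}\cdots r_{n,0}\,q_n\subseteq s \tag{6}$$
is not entailed. Indeed, after the first step of a derivation from $s$, either some index $j$ can no longer appear, or some index $j+1$ can only appear before $j$.

#### A.5.2 A Refuting Coordinate

Let $\tau$ have closed convex regions and slack $\delta>0$ for $\mathcal K_{n,h}$, and put $\varepsilon=h\delta$. By Lemma 1, there is a coordinate in which all rules of the base hold but (6) fails. Write $[t]$ for the region of $t$ in this coordinate, intersected with the unit square, and put $A_j=[r_{j,0}]$.

Lemma 1 still applies after a region is enlarged. Hence $[r_{j,i}]$ contains every point of the square that is obtained by shifting a point of $[r_{j,i-1}]$ horizontally by at most $\delta$. Taking $h$ equal steps, we obtain
$$(a,b)\in A_j,\quad a'\in[0,1],\quad |a'-a|\le\varepsilon\quad\Longrightarrow\quad (a',b)\in[r_j]. \tag{7}$$

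Let $e,x_0,\dots,x_n,e'$ be a path that violates (6). Define the compact intervals
$$P_j=\{y\mid (e,y)\in[p_j]\},\qquad Q_j=\{x\mid (x,e')\in[q_j]\}.$$
The rules give $x_0,x_j\in P_j$ and $x_j,x_n\in Q_j$. Since $(e,e')\notin[s]$, they also give $P_{j-1}\cap Q_j=\emptyset$. In particular, $x_0\ne x_n$.

The reflection $(x,y)\mapsto(1-x,1-y)$ preserves bands, convexity and (7), so we may assume $x_0<x_n$. Then $P_{j-1}$ lies to the left of $Q_j$. With $\alpha_j=\max P_j$ and $\beta_j=\min Q_j$, we get
$$x_{j-1}\le\alpha_{j-1}<\beta_j\le x_j\qquad(1\le j\le n). \tag{8}$$

**Lemma 5.** *The following hold.*

*(i) For $1\le j\le n-1$, we have $\beta_j+\varepsilon\le x_j$.*

*(ii) If $2\le j\le n-1$, $(a,b)\in A_j$ and $a\le\alpha_{j-1}+\varepsilon$, then $b\le\alpha_j$.*

*(iii) If $2\le j\le n-1$, $(a,b)\in A_j$ and $b\ge\beta_j$, then $a\ge\beta_{j-1}+\varepsilon$.*

*(iv) For $2\le j\le n-1$, the set $A_j$ avoids the top and left sides of the rectangle $[x_{j-2},x_{j-1}]\times[x_j,x_{j+1}]$.*

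*Proof.* We first prove (ii) when $a\ge x_0$. Then $a'=\min(a,\alpha_{j-1})$ lies in $P_{j-1}$, and $(a',b)\in[r_j]$ by (7). Hence $b\in P_j$.

Next we prove (iii) when $b\le x_n$, also allowing $j=n$. Then $b\in Q_j$, so (7) gives $\max(0,a-\varepsilon)\in Q_{j-1}$. The claim follows because $\beta_{j-1}>0$ by (8).

Applying the second special case to the points $(x_{j-1},x_j)$ gives (i). The two special cases and (8) give (iv).

A remaining counterexample to (ii) has $a<x_0$ and $b>x_j$. A remaining counterexample to (iii) has $b>x_n$ and, by (i), $a<x_{j-1}$. In either case, the segment from $(x_{j-1},x_j)$ to $(a,b)$ meets the top or left side of the rectangle. This contradicts (iv), as $A_j$ is convex. □

#### A.5.3 Convex Regions

**Lemma 6.** *There is a $z\in[0,1]$ such that every $A_j$ contains a point $(a_j,b_j)$ with $a_j\le z\le b_j$.*

*Proof.* Let $Z_j$ be the set of $z$ for which $A_j$ contains such a point. It is a projection of a compact convex set and contains $x_j$, so it is a non-empty compact interval. If these intervals have no common point, then $\max Z_i<c<\min Z_j$ for some $i$, $j$ and $c$.

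Every $(a,b)\in A_i$ with $b\ge c$ has $a>b$, since otherwise $b\in Z_i$. Similarly, every $(a,b)\in A_j$ with $a\le c$ has $a>b$. By compactness, there is an $\eta>0$ such that $a-b\ge\eta$ in both cases.

Let $M>1/\eta$ be an integer. By Lemma 1, the word $(r_{i,0})^M(r_{j,0})^M$ has a path. If its middle value is at least $c$, then reading the path backwards from the middle raises the value by at least $\eta$ at each of $M$ steps. Otherwise, reading it forwards lowers the value by at least $\eta$ at each step. Both are impossible within $[0,1]$. □

**Lemma 7.** *We have $\varepsilon\le324/(n-4)^2$.*

*Proof.* We only use indices in $\{1,\dots,n-1\}$. Put $\xi_j=|x_j-z|$. For $\theta\in[0,1]$, the point
$$\pi_j(\theta)=(1-\theta)(a_j,b_j)+\theta(x_{j-1},x_j)$$
belongs to $A_j$.

For $x_j>z$, put $\theta_j=(\beta_j-z)/\xi_j$. By Lemma 5(i), $\theta_j\le1-\varepsilon/\xi_j$. Suppose $z<x_{j-1}<x_j$. Then $\theta_j>\xi_{j-1}/\xi_j$ by (8). The point $\pi_j(\theta_j)$ has first coordinate at most $z+\theta_j\xi_{j-1}$ and second coordinate at least $\beta_j$. Lemma 5(iii) gives
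$$\theta_{j-1}\le\theta_j-\varepsilon/\xi_{j-1}.$$

For $x_j<z$, put $\theta_j=(z-\alpha_j-\varepsilon)/\xi_j$, which is again at most $1-\varepsilon/\xi_j$. Suppose $x_{j-1}<x_j<z$. Then $\theta_{j-1}>\xi_j/\xi_{j-1}$ by (8) and Lemma 5(i). The point $\pi_j(\theta_{j-1})$ has first coordinate at most $\alpha_{j-1}+\varepsilon$ and second coordinate at least $z-\theta_{j-1}\xi_j$. Lemma 5(ii) gives
$$\theta_j\le\theta_{j-1}-\varepsilon/\xi_j.$$

Fix one side of $z$, and list the distances $\xi_j$ on that side as $1\ge\zeta_1>\dots>\zeta_T>0$. Summing the above inequalities from the outermost point inwards yields
$$\frac{\zeta_{t+1}}{\zeta_t}<1-\varepsilon\sum_{i\le t}\frac1{\zeta_i}\qquad(t<T).$$
Thus, for $t<T$, we have $\zeta_t>\varepsilon$ and $\zeta_t-\zeta_{t+1}>\varepsilon\sum_{i\le t}\zeta_t/\zeta_i$.

Suppose that $c\ge1$ of the values $\zeta_1,\dots,\zeta_{T-1}$ lie in $(B/2,B]$. Then $B>\varepsilon$, and the $i$th gap between these values exceeds $i\varepsilon/2$. Hence $\varepsilon c(c-1)/4\le B/2$, which gives
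$$c\le1+\sqrt{2B/\varepsilon}\le(1+\sqrt2)\sqrt{B/\varepsilon}.$$
Summing over $B=1,\frac12,\frac14,\dots$ shows $T\le1+9/\sqrt\varepsilon$. There are two sides, and at most one $x_j$ equals $z$. Therefore $n-1\le3+18/\sqrt\varepsilon$. □

#### A.5.4 MuRE Regions

Now suppose that $A_j$ is the part of a band, with scale factor $\lambda_j$, that lies in the square. Put
$$\psi_j(y)=x_{j-1}+\lambda_j(y-x_j).$$
Every point $(\psi_j(y),y)$ in the square belongs to $A_j$. Let $N=n-1$. For $2\le j\le N$ we have $\lambda_j>0$, since otherwise this line would meet one of the sides excluded by Lemma 5(iv).

**Lemma 8.** *For $2\le j\le N$,*
$$\psi_j(\alpha_j)\ge\alpha_{j-1}+\varepsilon,\qquad \psi_j(\beta_j)\ge\beta_{j-1}+\varepsilon. \tag{9}$$
*For $2\le j\le N-1$,*
$$\psi_{j+1}\psi_j(\beta_{j+1})>\alpha_{j-1}. \tag{10}$$

*Proof.* Suppose the first inequality in (9) fails. Since $\alpha_j<1$, some $b\in(\alpha_j,1]$ has $x_{j-1}\le\psi_j(b)<\alpha_{j-1}+\varepsilon<x_j$. The point $(\psi_j(b),b)$ contradicts Lemma 5(ii).

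Suppose the second inequality fails. Since $\psi_j(x_j)=x_{j-1}\ge\beta_{j-1}+\varepsilon$, some $b\in[\beta_j,x_j]$ has $0\le\psi_j(b)<\beta_{j-1}+\varepsilon$. This contradicts Lemma 5(iii).

Suppose (10) fails, and put $y=\psi_j(\beta_{j+1})$ and $y'=\psi_{j+1}^{-1}(\alpha_{j-1})$. Using (8), we have $x_{j-1}<y\le y'<x_{j+1}$. Hence $(\alpha_{j-1},y')\in A_{j+1}$ and $(y,\beta_{j+1})\in A_j$. The two rules for $c_j$ put $(e,x_0)$ and $(e,y')$ in $[c_j]$, so $(e,y)\in[c_j]$ by convexity. Now $e,y,\beta_{j+1},e'$ is a path for $c_jr_jq_{j+1}$. This gives $(e,e')\in[s]$, a contradiction. □

We next express these inequalities in terms of a planar chain.

**Lemma 9.** *There are $H_1,\dots,H_N\in(0,1]$ with $\sum_j\varepsilon/H_j=1$ such that, for $2\le j\le N-1$, the determinant*
$$\Delta_j=(x_j-x_{j-1})(H_{j+1}-H_j)-(x_{j+1}-x_j)(H_j-H_{j-1})$$
*satisfies*
$$\Delta_j>H_{j-1}H_{j+1}\Big(1-\frac{\varepsilon}{H_{j-1}}-\frac{\varepsilon}{H_j}\Big)\ge0. \tag{11}$$

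*Proof.* Let $\Lambda_1=1$, $\Lambda_j=\lambda_2\cdots\lambda_j$ and $S=\sum_{j=1}^N\Lambda_j$. Put
$$U_j=\Lambda_j(\alpha_j-x_j),\qquad V_j=\Lambda_j(x_j-\beta_j).$$
Multiplying (9) by $\Lambda_{j-1}$ gives $U_j\ge U_{j-1}+\varepsilon\Lambda_{j-1}$ and $V_{j-1}\ge V_j+\varepsilon\Lambda_{j-1}$. Also $U_1\ge0$, and $V_N\ge\varepsilon\Lambda_N$ by Lemma 5(i). Therefore
$$U_j\ge\varepsilon\sum_{i=1}^{j-1}\Lambda_i,\qquad V_j\ge\varepsilon\sum_{i=j}^{N}\Lambda_i. \tag{12}$$

Define $H_j=\varepsilon S/\Lambda_j$. Then $\sum_j\varepsilon/H_j=1$, and (12) gives $H_j\le\alpha_j-\beta_j\le1$. Since $\lambda_j=H_{j-1}/H_j$,
$$
\begin{aligned}
\psi_{j+1}\psi_j(x_{j+1})-x_{j-1}
&=(x_j-x_{j-1})-\lambda_{j+1}(x_{j+1}-x_{j-1})+\lambda_j\lambda_{j+1}(x_{j+1}-x_j)\\
&=\Delta_j/H_{j+1}.
\end{aligned}
$$
The map $\psi_{j+1}\psi_j$ has slope $\Lambda_{j+1}/\Lambda_{j-1}$. Multiplying (10) by $\Lambda_{j-1}$ and using (12), we thus find
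$$\frac{\varepsilon S\,\Delta_j}{H_{j-1}H_{j+1}}>U_{j-1}+V_{j+1}\ge\varepsilon(S-\Lambda_{j-1}-\Lambda_j).$$
Dividing by $\varepsilon S$ gives (11). □

**Lemma 10.** *For a MuRE embedding, $\varepsilon\le2\cdot10^6/(n-1)^4$.*

*Proof.* By (11), the points $(x_j,H_j)$ form a convex chain. We split it into a non-increasing and a non-decreasing part.

Put $L=N\varepsilon/2$. Since $\sum_j\varepsilon/H_j=1$, at least $N/2$ vertices have $H_j\ge L$. Since $N\ge8$, we also have $\varepsilon/L\le\frac14$.

Fix one of the two parts and a value $B=2^iL\le1$, with $i\ge0$. The vertices of that part with $H_j\in[B,2B)$ are consecutive. Suppose there are $c$ of them. Dividing their heights by $B$ gives a monotone convex chain within a unit square. Its edges have total length at most $2$, and its turning angles sum to at most $\pi/2$.

At an inner vertex $j$ of this chain, let $\ell_j$ and $\ell'_j$ be the lengths of the incoming and outgoing edges, and let $\vartheta_j$ be the turning angle. By (11),
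$$\ell_j\ell'_j\vartheta_j\ge\ell_j\ell'_j\sin\vartheta_j=\Delta_j/B>B/2 .$$
Hölder's inequality now gives
$$(c-2)(B/2)^{1/3}\le\Big(\sum\ell_j\Big)^{1/3}\Big(\sum\ell_j'\Big)^{1/3}\Big(\sum\vartheta_j\Big)^{1/3}\le(2\pi)^{1/3}.$$
Hence $c\le2+(4\pi/B)^{1/3}\le5B^{-1/3}$. Summing over both parts and all $B$,
$$\frac N2\le\frac{10\,L^{-1/3}}{1-2^{-1/3}}\le50\,L^{-1/3}.$$
It follows that $N\varepsilon/2=L\le10^6/N^3$. □

#### A.5.5 Choosing the Parameters

Suppose $k\ge54$. Put $n=\lfloor k/6\rfloor\ge9$ and $h=\lfloor(m-2)/n\rfloor-4$. Since $m-2\ge5n$, we have $h\ge1$ and $h\ge(m-2)/(6n)$. Adding unused relations to $\mathcal K_{n,h}$ does not affect the arguments above. We thus obtain an $(m,k)$-base with at most $n(h+8)\le2m$ rules. Since
$$\delta=\frac{\varepsilon}{h}\le\frac{6n\varepsilon}{m-2},$$
Lemma 7 gives (a) and Lemma 10 gives (b).

For $k<54$, it suffices to prove $\delta=O(1/m)$. Take the base $\{t_i\subseteq t_{i+1}\mid 1\le i<m\}$. In some coordinate, a path $x_0,x_1,x_2$ violates the non-entailed rule $t_1t_1\subseteq t_m$. As in (7), $[t_m]$ contains every $(a,x_2)$ in the square with $|a-x_1|\le(m-1)\delta$. Hence $(m-1)\delta<|x_0-x_1|\le1$. This completes the proof of Proposition 3. □

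### A.6 Proof of Proposition 4

A region of the form (1) is $\{x\ge f(y)\}$, where $f$ is an increasing affine map of $[0,1]$ into itself. Every word therefore has a path. Moreover, a rule holds in a coordinate iff the composition of its body maps is at least its head map on $[0,1]$.

Write $f_1,f_2,f_3,f_t,f_s$ for the maps in a coordinate where the three rules hold. At $0$ we have
$$f_s(0)\le f_tf_2(0)\le f_1f_2(0)\le f_1f_2f_3(0).$$
Put $y=f_2(1)$. Since $f_2(0)\ge0$, we have $yz\le f_2(z)$ for all $z\in[0,1]$. Hence
$$
\begin{aligned}
f_s(1)\le f_t(y)&=(1-y)f_t(0)+yf_t(1)\\
&\le(1-y)f_1(0)+y\,f_1f_3(1)\\
&=f_1\big(y\,f_3(1)\big)\ \le\ f_1f_2f_3(1).
\end{aligned}
$$
As $f_s$ and $f_1f_2f_3$ are affine, $f_s\le f_1f_2f_3$ throughout $[0,1]$. The rule $r_1r_2r_3\subseteq s$ thus holds in the coordinate. It is not entailed, because the only bodies derivable from $s$ are $s$, $t\,r_2$, $r_1r_2$ and $r_1r_3r_2$. Lemma 1 completes the proof. □
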